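# ON THE INFORMATION LOST BY LEAST SQUARES UNDER A CONVEXITY CONSTRAINT OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We consider regression on an equispaced design with standard Gaussian errors. For a given $k\ge1$, the $k$th derivative of the regression function lies between two positive constants and belongs to a Hölder ball with exponent $\beta-k\in(0,1]$. We ask whether the least squares estimator under the constraint of nonnegative $k$th differences (isotonic regression for $k=1$, convex regression for $k=2$) is asymptotically sufficient. There are two sharp thresholds. Observing the estimator alone is asymptotically equivalent, in Le Cam's sense, to observing the sample if and only if $\beta>k+\frac12$. The law of the sample can be recovered without changing the value of the estimator if and only if $\beta>k+\frac12+\frac1{4k}$. The proofs rest on a Kiefer–Wolfowitz theorem for every $k$, with rate $(\log n/n)^{(k+1)/(2k+1)}$, and on a uniform bound for the gaps between knots.

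*MSC:* 62B15; 62G08; 62G20

*Keywords:* Convex regression; Isotonic regression; Asymptotic sufficiency; Le Cam distance; Kiefer–Wolfowitz theorem

## 1. Introduction

Let $k\ge1$ be an integer and consider the model

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\varepsilon_i$'s are independent standard Gaussian variables and $\kappa\le f^{(k)}\le M$ on $[0,1]$ for given constants $0<\kappa<M$. Let $\hat\theta$ be the Euclidean projection of $y$ on the cone of vectors with nonnegative $k$th differences, and set

$$F_n(t)=\frac1n\sum_{i\le nt}y_i,\qquad \hat F_n(t)=\frac1n\sum_{i\le nt}\hat\theta_i .\tag{1.2}$$

The estimator $\hat\theta$ is a discrete spline with few knots. We ask whether anything is lost when it is kept and the data are discarded.

Suppose that $f^{(k)}$ lies in a Hölder ball with exponent $\beta-k\in(0,1]$. Theorem 5.1 states that one can generate from $\hat\theta$ a vector whose law approaches that of $y$ in total variation, uniformly in $f$, if and only if $\beta>k+1/2$. In that case every procedure with bounded loss can be replaced, at no asymptotic cost, by one that sees only $\hat\theta$. For $\beta<k+1/2$ the error tends to its largest possible value. Theorem 5.2 treats the classical form of sufficiency, in which the generated vector must have the same estimator as $y$. The threshold is then $k+1/2+1/(4k)$. For convex regression the two thresholds are $5/2$ and $21/8$. Between them, $\hat\theta$ preserves all bounded risks but not all posterior distributions.

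For $k=1$ and after a change of sign, $\hat F_n$ agrees on the design with the least concave majorant of the cumulative sum diagram. The comparison of an empirical process with its concave majorant goes back to Kiefer and Wolfowitz [10], who used it to transfer an asymptotic minimax property from the first to the second. In regression, Durot and Tocquet [8] found the exact order of the supremum distance and proved a central limit theorem for the $\mathbb L_q$-distance. Other monotone models are treated in [7,11,14], and the efficiency of linear functionals of the Grenander estimator in [17]. For constraints of order two, Kiefer–Wolfowitz theorems are due to Balabdaoui and Wellner [2] and to Dümbgen and Rufibach [6], in density estimation. For higher orders, the distance between knots was identified in [3] as the main obstacle. Theorem 4.1 below bounds both this distance and $\hat F_n-F_n$ in model (1.1), for every $k$ and up to the boundary.

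These earlier results show that $\hat F_n$ can replace $F_n$ in particular problems. Sufficiency concerns all problems at once. For parametric maximum likelihood estimators it goes back to Wald [18]. The two ways of measuring it that we use are due to Le Cam [12,13]. The equivalence theorems of Brown and Low [4] and Nussbaum [16] compare different nonparametric sampling schemes, whereas we compare a sample with an estimator computed from it.

The link with [8] is the following. For $k=1$, the conditional log-likelihood of the data given $\hat\theta$ depends on $f$ through a discrete version of $n\int f'\,|\hat F_n-F_n|$, see Lemma 2.1. The central limit theorem of [8] suggests that such an integral has fluctuations of order $n^{1/6}$. To resample the discarded part, one should therefore know $f'$ up to $o(n^{-1/6})$, which requires $\beta>7/4$. This is the second threshold.

To reach the first threshold we restore the data gradually. Once they are restored on a sparse set, a small rotation extracts from that set independent Gaussian observations of $f^{(k)}$, at almost no cost. These serve to restore the data on a denser set, and the step is repeated. The rotation is related to Gaussian sample amplification [1]. For $k\ge2$ we cannot use the locality of concave majorants, and we prove instead that influence decays exponentially, with weights as in Combes and Thomas [5]. Sample splitting is not available either. We replace it by random rounding, a device used for reproducible algorithms in [9].

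Section 2 collects properties of $\hat\theta$, and Section 3 studies the conditional law of the residual process. The Kiefer–Wolfowitz theorem is proved in Section 4. The main results are stated and proved in Section 5.

## 2. Some properties of the least squares estimator

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $k,\kappa,M$ and $\beta$. We write $|\cdot|$ for the Euclidean norm and $\|P-P'\|=\sup_E|P(E)-P'(E)|$. We set

$$N=n-k,\qquad m=n^{1/(2k+1)},\qquad \rho=n/m,\qquad\text{so that }\rho^{k+1/2}=n^k .$$

Vectors are extended by zero to $\mathbb Z$, and $\nabla G_i=G_i-G_{i-1}$. Let $A:\mathbb R^n\to\mathbb R^N$ be the $k$th forward difference. Its transpose is injective and $A^TG=(-1)^k\nabla^kG$. Put $\theta_i=f(i/n)$ and $a=A\theta$. Then $n^ka_i$ is an average of $f^{(k)}$ over $[i/n,(i+k)/n]$, so it lies in $[\kappa,M]$.

By the Kuhn–Tucker conditions, $\hat\theta$ is characterized by the existence of a (unique) $H\in\mathbb R^N$ such that

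$$\hat\theta=y+A^TH,\qquad H\ge0,\qquad A\hat\theta\ge0,\qquad H_i(A\hat\theta)_i=0\ \text{ for all } i.\tag{2.3}$$

In particular $n(\hat F_n-F_n)(i/n)=(-1)^k\nabla^{k-1}H_i$. The set of *knots* is $K=\{i:(A\hat\theta)_i>0\}$. For $D\subset\{1,\dots,N\}$ and $z\in\mathbb R^N$, let $\nu_{D,z}$ be the probability on $\{G\in\mathbb R^N:G\ge0,\ G_D=0\}$ whose density is proportional to

$$\exp\big(-\tfrac12|A^TG|^2-\langle z,G\rangle\big).$$

**LEMMA 2.1.** – *Given $\hat\theta$, the law of $H$ is $\nu_{K,a}$. In particular $H_i>0$ for all $i\in\{1,\dots,N\}\setminus K$, almost surely. Moreover, $\mathbb P(0<H_i\le\delta)\le2^k\delta$ for all $i$ and $\delta>0$.*

*Proof.* – Let $(e_i)$ be the canonical basis and fix a set $K_0$. The spaces $\{x:(Ax)_i=0,\ i\notin K_0\}$ and $\operatorname{span}\{A^Te_i:i\notin K_0\}$ are orthogonal complements. Write $y=x-A^TG$ accordingly. By (2.3), $K=K_0$ if and only if $Ax>0$ on $K_0$ and $G\ge0$, and then $(x,G)=(\hat\theta,H)$. The first claim follows from

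$$|y-\theta|^2=|x-\theta|^2+|A^TG|^2+2\langle a,G\rangle .$$

Consider next the line $y-sA^Te_i$, $s\in\mathbb R$. If $H_i>0$ at $s_0$, then by (2.3) $\hat\theta$ is constant and $H_i$ increases with unit slope on $[s_0,\infty)$. The set of $s$ where $0<H_i\le\delta$ therefore has diameter at most $\delta$. Since $|A^Te_i|\le2^k$, we conclude by conditioning on the component of $y$ orthogonal to $A^Te_i$. $\square$

Let $r\ge1$ be an integer and let $b\ge0$. A set $D$ is *$r$-dense* if it meets every set of $r$ consecutive integers contained in $\{1,\dots,N\}$. A finitely supported sequence $G$ is *$(r,b)$-oscillating* if every set of $r$ consecutive integers contains a point where $G\ge-b$ and a point where $G\le b$. Thus a vector of $\mathbb R^N$ that vanishes on an $r$-dense set is $(r,0)$-oscillating.

The *weight centered at* $x\in\mathbb Z$ is $w_i=1/\cosh(c_*(i-x)/r)$. We write $|G|_w^2=\sum_iw_iG_i^2$.

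**LEMMA 2.2.** – *One can choose $c_*\in(0,1]$, depending only on $k$, so that every $(r,b)$-oscillating $G$ satisfies*

$$|\nabla^jG_i|\le Cr^{-j}\Big(b+r^{k-1/2}\Big(\sum_{|l-i|\le Cr}(\nabla^kG_l)^2\Big)^{1/2}\Big),\qquad0\le j<k,\tag{2.4}$$

*and, whatever the center of $w$,*

$$\sum_iw_i^{-1}\big(\nabla^k(wG)-w\nabla^kG\big)_i^2\le\tfrac1{16}|\nabla^kG|_w^2+Cb^2r^{1-2k}.\tag{2.5}$$

*If $G\in\mathbb R^N$ and $b=0$, then for these weights, and also for $w\equiv1$,*

$$\langle wG,AA^TG\rangle\ge c\,r^{-2k}|G|_w^2.\tag{2.6}$$

*Proof.* – The sequence $\nabla G$ is $(3r,2b/r)$-oscillating. Indeed, suppose that $\nabla G>2b/r$ on $3r$ consecutive integers. Take $i$ among the first $r$ of them with $G_i\ge-b$, and $i'$ among the last $r$ with $G_{i'}\le b$. Then $G_{i'}-G_i>2b$, which is impossible. The case $\nabla G<-2b/r$ is symmetric.

We also have $|G_i|\le b+\sum_{|l-i|\le r}|\nabla G_l|$. Applying this bound successively to $\nabla^jG,\dots,\nabla^{k-1}G$, and then the Cauchy–Schwarz inequality, gives (2.4).

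By Leibniz's formula,

$$\big(\nabla^k(wG)-w\nabla^kG\big)_i=\sum_{j=1}^k\binom kj\nabla^jw_i\,\nabla^{k-j}G_{i-j}.$$

Uniformly in $c_*\le1$, we have $|\nabla^jw_i|\le C(c_*/r)^jw_i$ and $\sum_i w_i\le Cr/c_*$, and $w$ varies by a bounded factor over distances of order $r$. By (2.4), the left side of (2.5) is then at most $Cc_*^2|\nabla^kG|_w^2+Cb^2r^{1-2k}$. This proves (2.5) for small $c_*$.

If $b=0$, then (2.5) gives $\langle\nabla^k(wG),\nabla^kG\rangle\ge\frac34|\nabla^kG|_w^2$, and (2.4) gives $|G|_w^2\le Cr^{2k}|\nabla^kG|_w^2$. Both inequalities also hold for $w\equiv1$, and (2.6) follows. $\square$

## 3. The conditional process

The measures $\nu_{D,z}$ are stable under conditioning. If $G$ has law $\nu_{D,z}$ and $U$ is a set of indices, then

$$\text{given }G_U,\quad G\mathbb 1_{U^c}\ \text{ has law }\ \nu_{D\cup U,\ z+AA^T(G\mathbb 1_U)}.\tag{3.7}$$

Moreover $(AA^T)_{ij}=0$ for $|i-j|>k$. Hence parts of $G$ that are separated by $k$ consecutive points of $D$ are independent. The next lemma describes the dependence on $z$.

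**LEMMA 3.1.** – *Let $D$ be $r$-dense, with $r\le n$, and let $z,v\in\mathbb R^N$.*

(i) *Under $\nu_{D,z}$ we have $\log\mathbb E\exp\langle v,G-\mathbb EG\rangle\le Cr^{2k}|v|^2$. Moreover,*
$$\|\nu_{D,z}-\nu_{D,z+v}\|\le Cr^k|v|.$$

(ii) *If a set $W$ is at distance at least $R\ge1$ from the support of $v$, then the laws of $G_W$ under $\nu_{D,z}$ and $\nu_{D,z+v}$ are at total variation distance at most $n^C|v|e^{-cR/r}$.*

*Proof.* – Let $\mu(z)$ be the mean of $\nu_{D,z}$. We first show that, for each weight allowed in (2.6),

$$|\mu(z+v)-\mu(z)|_w\le Cr^{2k}|v|_w.\tag{3.8}$$

Replace the constraint $G\ge0$ by the penalty $\frac p2\sum_i(G_i^-)^2$. The resulting measure has a strongly convex potential. It is the limit law of the diffusion

$$dG_i=-(AA^TG+z-pG^-)_i\,dt+\sqrt2\,dB_i,\quad i\notin D,\qquad G_D=0 .$$

Run the diffusions for $z+v$ and for $z$ from the same point, with the same Brownian motions. Their difference $V$ vanishes on $D$. Since $x\mapsto x^-$ is nonincreasing, (2.6) gives

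$$\tfrac12\tfrac d{dt}|V|_w^2\le-\langle wV,AA^TV+v\rangle\le-cr^{-2k}|V|_w^2+|V|_w|v|_w .$$

Hence $|V|_w\le Cr^{2k}|v|_w$ at all times. Taking expectations and letting first $t$ and then $p$ tend to infinity proves (3.8).

The covariance matrix of $\nu_{D,z}$ is minus the derivative of $\mu$. By (3.8) with $w\equiv1$, its norm is at most $Cr^{2k}$ for every $z$. Integrating twice gives the first bound in (i). Applied to $-v$, this bounds the Kullback–Leibler divergence between $\nu_{D,z}$ and $\nu_{D,z+v}$. Pinsker's inequality gives the second bound.

Let $E$ be an event that depends on $G_W$. Then

$$\frac d{ds}\nu_{D,z+sv}(E)=-\operatorname{cov}\big(\mathbb 1_E,\Phi_s(G_W)\big),\qquad\Phi_s(G_W)=\mathbb E\big(\langle v,G\rangle\mid G_W\big),$$

where expectations are under $\nu_{D,z+sv}$. By (3.7), a change of $G_W$ modifies the linear term of the conditional law only within distance $k$ of $W$. Apply (3.8), for $D\cup W$, with the weight centered at each point of the support of $v$. This shows that $\Phi_s$ is Lipschitz with constant $n^C|v|e^{-cR/r}$. Since $\sum_i\operatorname{var}(G_i)\le Cnr^{2k}$, assertion (ii) follows by integrating over $s\in[0,1]$. $\square$

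## 4. Uniform behaviour of $\hat F_n-F_n$

To use the preceding lemmas we need to know that the knots are dense. The following theorem requires no Hölder condition.

**THEOREM 4.1.** – *Assume model (1.1) with $\kappa\le f^{(k)}\le M$. Let $C\log n\le t\le\sqrt n$ and $\ell=n(t/n)^{1/(2k+1)}$. With probability at least $1-e^{-ct}$, the set $K$ is $\lceil C\ell\rceil$-dense and*

$$\max_i|\nabla^jH_i|\le C\sqrt t\,\ell^{k-j-1/2},\qquad0\le j<k.$$

*In particular, uniformly in $f$,*

$$\sup_{x\in[0,1]}|\hat F_n(x)-F_n(x)|=O_{\mathbb P}\big((\log n/n)^{(k+1)/(2k+1)}\big).$$

*Moreover, $\mathbb E(\#K)\le Cn^{1/(2k+1)}$.*

The proof compares $H$ with an explicit nonnegative vector $H^*$. The comparison is made in a weighted norm whose scale is the largest gap between knots.

*Proof.* – Partition $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_p$ with lengths $\ell_j\le2\ell$. The two extreme blocks have length $k$, adjacent lengths have bounded ratios, and all but $C\log n$ lengths are at least $\ell$. Such a partition is obtained by doubling the lengths from both ends.

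Let $\bar\varepsilon$ be the orthogonal projection of $\varepsilon$ on the vectors that are polynomials of degree less than $k$ on each block. Set

$$\lambda_j=|\bar\varepsilon\mathbb 1_{B_j}|+\ell_j^{-1/2}\max_{l}\Big|\sum_{i\in B_j,\ i\le l}\varepsilon_i\Big| .$$

The $\lambda_j$'s are independent, and $\mathbb E\exp(c\lambda_j^2)\le2$ by Lévy's inequality.

The vector $(\bar\varepsilon-\varepsilon)\mathbb 1_{B_j}$ is orthogonal to polynomials of degree less than $k$. It therefore equals $A^TG^j$, where $G^j$ is supported on the set $B_j'$ obtained by removing the last $k$ points of $B_j$. In particular $G^1=G^p=0$. Repeated summation gives $|\nabla^sG^j_i|\le\lambda_j\ell_j^{k-s-1/2}$ for $s<k$.

For $1<j<p$, choose a nonnegative cutoff $\varphi^j\in\mathbb R^N$ that equals $\ell_j^{k-1/2}$ on $B_j'$, is supported on $B_{j-1}\cup B_j\cup B_{j+1}'$, and satisfies $|\nabla^s\varphi^j_i|\le C\ell_j^{k-s-1/2}$ for $s\le k$. Define

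$$H^*=\sum_{1<j<p}(G^j+\lambda_j\varphi^j)\ge0,\qquad\tilde\varepsilon=\varepsilon+A^TH^*=\bar\varepsilon+\sum_{1<j<p}\lambda_jA^T\varphi^j .$$

With $\bar\lambda_j=\sum_{|j'-j|\le1}\lambda_{j'}$ we have

$$|\tilde\varepsilon\mathbb 1_{B_j}|\le C\bar\lambda_j,\qquad\max_{i\in B_j}|\nabla^sH_i^*|\le C\bar\lambda_j\ell^{k-s-1/2}\quad(s<k).\tag{4.9}$$

An interval of length $\ell$ meets at most $C\log n$ blocks. By the exponential Markov inequality, with probability at least $1-e^{-ct}$ the sum of $\bar\lambda_j^2$ over these blocks is at most $t$, for all such intervals. We argue on this event.

Let $r$ be the smallest integer $r\ge\ell$ such that $K$ is $r$-dense. Put

$$V=H-H^*,\qquad u=\hat\theta-\theta=\tilde\varepsilon+A^TV .$$

By (4.9), $H^*\le b:=C\sqrt t\,\ell^{k-1/2}$. Hence $V\ge-b$, and $V$ is $(r,b)$-oscillating. By (2.3), $V_i(a+Au)_i=-H_i^*(A\hat\theta)_i\le0$. Multiply by a weight $w_i$ and sum over $i$. Since $n^{-k}=\sqrt t\,\ell^{-k-1/2}$, we get

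$$\langle A^T(wV),\ \tilde\varepsilon+A^TV\rangle\le b\langle w,a\rangle\le Ctr/\ell .$$

Write $X=|A^TV|_w$ and $E=|\tilde\varepsilon|_w$. By (2.5), the left side is at least

$$X^2-XE-\big(X/4+C\sqrt t\big)(X+E),$$

and (4.9) gives $E^2\le Ctr/\ell$. Therefore, whatever the center of $w$,

$$|A^TV|_w^2+|u|_w^2\le Ctr/\ell.\tag{4.10}$$

If $r>\lceil\ell\rceil$, there are $r-1$ consecutive indices in $\{1,\dots,N\}$ without a knot, and $Au=-a$ on them. Center $w$ at one of these indices. Take $\varphi\ge0$ supported on them, with $\sum_i\varphi_i\ge cr$ and $|A^T\varphi|\le Cr^{1/2-k}$. Then

$$crn^{-k}\le\langle a,\varphi\rangle=-\langle u,A^T\varphi\rangle\le Cr^{1/2-k}(tr/\ell)^{1/2},$$

that is, $(r/\ell)^k\le C$. So $r\le C\ell$ in all cases. The bounds on $\nabla^jH$ now follow from (4.9), (4.10) and (2.4) applied to $V$. The case $j=k-1$ gives the bound on $\hat F_n-F_n$.

For the last assertion, construct $H^*$ with $\ell=\rho$. Since $\hat\theta$ is a projection on a convex set containing $\theta$, we have $|u|^2\le\langle\varepsilon,u\rangle$. Since $Au\ge-a$,

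$$\langle\varepsilon,u\rangle=\langle\tilde\varepsilon,u\rangle-\langle H^*,Au\rangle\le\tfrac12|\tilde\varepsilon|^2+\tfrac12\langle\varepsilon,u\rangle+\langle H^*,a\rangle .$$

By (4.9), $\mathbb E\langle\varepsilon,u\rangle\le Cp\le Cm$. Near almost every $y$, the map $y\mapsto\hat\theta$ is an orthogonal projection of rank $k+\#K$. Stein's identity, used as in Meyer and Woodroofe [15], gives $\mathbb E\langle\varepsilon,u\rangle=k+\mathbb E(\#K)$. $\square$

## 5. Asymptotic sufficiency of $\hat\theta$

### 5.1. Statement of the main results

Let $\beta=k+\alpha$ with $\alpha\in(0,1]$. Let $\mathcal F_\beta$ be the class of $k$ times differentiable functions on $[0,1]$ such that

$$\kappa\le f^{(k)}\le M,\qquad|f^{(k)}(x)-f^{(k)}(x')|\le M|x-x'|^\alpha\quad\text{for all }x,x'.$$

These classes decrease as $\beta$ increases. Let $P_f$ and $\hat P_f$ be the laws of $y$ and $\hat\theta$, and set

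$$\delta_n(\beta)=\inf_T\sup_{f\in\mathcal F_\beta}\|\hat P_fT-P_f\|,$$

where $T$ ranges over all Markov kernels. As $\hat\theta$ is a function of $y$, this is the Le Cam distance between the two experiments.

**THEOREM 5.1.** – *Assume model (1.1), and let $k\ge1$ and $k<\beta\le k+1$.*

(i) *If $\beta>k+1/2$, then $\delta_n(\beta)\le Cn^{-c}$.*

(ii) *If $\beta=k+1/2$, then $\liminf_n\delta_n(\beta)>0$.*

(iii) *If $\beta<k+1/2$, then $\delta_n(\beta)\to1$.*

Define $\eta_n(\beta)$ in the same way as $\delta_n(\beta)$, with the restriction that the vector generated by $T$ must have least squares estimator $\hat\theta$, almost surely. This is a version of the insufficiency of Le Cam [13]. For a prior $\pi$ on $\mathcal F_\beta$, let

$$d_n(\pi)=\mathbb E\,\|\pi(\cdot\mid y)-\pi(\cdot\mid\hat\theta)\|$$

be the expected distance between the two posterior distributions.

**THEOREM 5.2.** – *Assume model (1.1), and let $k\ge1$ and $k<\beta\le k+1$. Then $d_n(\pi)\le2\eta_n(\beta)$ for every prior $\pi$ on $\mathcal F_\beta$.*

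(i) *If $\beta>k+\frac12+\frac1{4k}$, then*
$$\eta_n(\beta)\le C(\log n)^C\,n^{\frac1{4k+2}-\frac{\beta-k}{2\beta+1}}\longrightarrow0 .$$

(ii) *If $\beta\le k+\frac12+\frac1{4k}$, there are priors $\pi_n$ on $\mathcal F_\beta$ with $\liminf_nd_n(\pi_n)>0$. Hence $\liminf_n\eta_n(\beta)>0$.*

### 5.2. Proofs of the upper bounds

We write $x\lesssim x'$ for $x\le C(\log n)^Cx'$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in $f$. From now on

$$r=\lceil\rho\log n\rceil,\qquad R=r\lceil\log^2n\rceil,\qquad g=n^ka .$$

Then $n^Ce^{-cR/r}$ is negligible, $r^kR^{1/2}n^{-k}\lesssim1$, and $|g_i-g_j|\le M(|i-j|/n)^\alpha$. By Theorem 4.1 with $t=\log^2n$, outside an event of negligible probability,

$$K\text{ is }r\text{-dense}\qquad\text{and}\qquad\max_iH_i\lesssim\rho^{k-1/2}.\tag{5.11}$$

We first estimate $g$ from $\hat\theta$. For an integer $J\le m$, split $\{1,\dots,N\}$ into $J$ intervals whose lengths differ by at most one. On the $j$th interval choose a probability vector $p^j$ with $\max_i|\nabla^sp^j_i|\le C(J/n)^{s+1}$ for $s\le2k$. Put $\bar g_j=\langle p^j,g\rangle$ and $\hat g_j=n^k\langle p^j,A\hat\theta\rangle$.

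**LEMMA 5.1.** – *Outside an event of negligible probability, $\max_j|\hat g_j-\bar g_j|\lesssim(J/m)^{k+1/2}$.*

*Proof.* – By (2.3), $\hat g_j-\bar g_j=n^k\langle A^Tp^j,\varepsilon\rangle+n^k\langle AA^Tp^j,H\rangle$. The first term is centered Gaussian with standard deviation at most $Cn^k(J/n)^{k+1/2}=C(J/m)^{k+1/2}$. By (5.11), the absolute value of the second is $\lesssim n^k(J/n)^{2k}\rho^{k-1/2}=(J/m)^{2k}$. $\square$

*Proof of Theorem 5.2, except (ii).* – Let $y'$ be generated by a kernel that preserves $\hat\theta$ and has error $\eta$. Since $y'$ is generated from $\hat\theta$ and determines it, the posterior given $y'$ is $\pi(\cdot\mid\hat\theta)$. The laws of $(f,y)$ and $(f,y')$ are within $\eta$ of each other, and so are those of $y$ and $y'$. The triangle inequality gives $d_n(\pi)\le2\eta$.

To prove (i), take $J=\lfloor n^{1/(2\beta+1)}\rfloor$ and let $\hat a$ equal $n^{-k}\hat g_j$ on the $j$th interval. Draw $G$ from $\nu_{K,\hat a}$ and output $\hat\theta-A^TG$. By (2.3), this kernel preserves $\hat\theta$. Outside an event of negligible probability, Lemma 5.1 gives $|\hat a-a|\lesssim n^{1/2-k}J^{-\alpha}$. Lemmas 2.1 and 3.1(i) then show that the error is

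$$\lesssim r^kn^{1/2-k}J^{-\alpha}\lesssim m^{1/2}J^{-\alpha}.$$

This is the stated bound. Its exponent is negative exactly when $4k\alpha>2k+1$. $\square$

We turn to Theorem 5.1(i). Since $\alpha>1/2$, we can fix $\gamma$ with

$$\frac1{4\alpha}<\gamma<\frac3{5+2\alpha},\qquad\text{and set}\quad J=\lceil m^\gamma\rceil,\quad\tau=J^{-\alpha}.\tag{5.12}$$

Suppose for the moment that we are given a deterministic vector $g^0$ such that $h=g-g^0$ satisfies

$$|h_i|\le C\tau,\qquad|h_i-h_j|\le C(|i-j|/n)^\alpha,\qquad1\le i,j\le N.\tag{5.13}$$

The kernels constructed below may depend on $g^0$, but not otherwise on $f$.

Let $q=\lceil(\log n)^{6k+22}\rceil$, $Q=q^{2/3}$ and $d_s=Rq^s$. Let $s_*\le\log n$ be the largest integer $s$ such that $d_s\le\tau n$. For $0\le s\le s_*$ define

$$U_s=\{1\le i\le N:\operatorname{dist}(i,d_s\mathbb Z)\le3R\},\qquad Z_s=(\hat\theta,H_{U_s}).$$

We have $U_s\subset U_{s-1}$, and $Z_0$ determines $y$. We shall pass from $\hat\theta$ to $Z_{s_*}$, and then from $Z_s$ to $Z_{s-1}$.

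Fix $1\le s\le s_*$, and write $d=d_s$ and $L=\lfloor(N-3R)/d\rfloor$. The points $d,2d,\dots,Ld$ cut $\{1,\dots,N\}\setminus U_s$ into consecutive parts $\Gamma_0,\dots,\Gamma_L$. These have diameter at most $2d$ and are separated by at least $6R$ consecutive points of $U_s$.

The next lemma produces new observations of $h$ while almost preserving the law of $Z_s$.

**LEMMA 5.2.** – *Assume (5.13). There is a kernel that maps $Z_s$ to a pair whose law is at distance $\lesssim\tau^{\alpha-1/2}$ from that of $(Z_s,\zeta)$, where $\zeta_0,\dots,\zeta_L$ are independent $\mathcal N(t_j,Q^{-2})$ variables, independent of $Z_s$. The $t_j$'s are deterministic, $|t_j|\le C\tau$, and $|t_j-h_i|\le C(d/n)^\alpha$ for $i\in\Gamma_j$.*

*Proof.* – Let $S_j=\{jd+1,\dots,jd+R\}$ for $1\le j\le L$, and let $S$ be the union of these sets. We first split $Z_s$ into $y_S$ and a nearly independent remainder.

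Let $I=\{i\notin U_s:H_i>0\}$, and let $\Pi_I$ be the orthogonal projection on $\{x:(Ax)_I=0\}$. The statistics $Z_s$ and $(I,\Pi_Iy)$ determine each other almost surely. In one direction, $I$ is the complement of $K\cup U_s$ by Lemma 2.1, and $\Pi_Iy=\Pi_I(\hat\theta-A^T(H\mathbb 1_{U_s}))$. In the other direction, $\hat\theta$ is the projection of $y$, hence of $\Pi_Iy$, on the cone $\{Ax\ge0,\ (Ax)_I=0\}$. Moreover $\hat\theta-\Pi_Iy=A^T\tilde H$ for a unique $\tilde H$, and $\tilde H=H$ outside $I$.

The vectors $A^Te_i$, $i\in I$, vanish on $S$. It follows that $Z_s$ is equivalent to $(y_S,Z^\circ)$, where

$$Z^\circ=\big(I,\ \Pi_I(y\mathbb 1_{S^c})\big).$$

Let $y'$ be obtained from $y$ by replacing $y_S$ with an independent copy, and denote with primes the quantities computed from $y'$. Outside an event of negligible probability, both $K$ and $K'$ are $r$-dense and $|y-y'|\le n$. The vector $G=H-H'$ is nonpositive on $K$ and nonnegative on $K'$, so it is then $(r,0)$-oscillating. By (2.3),

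$$G_i\big(AA^TG+A(y-y')\big)_i=G_i(A\hat\theta-A\hat\theta')_i\le0 .$$

Take the weight centered at $x\notin U_s$. By (2.6),

$$|G_x|\le|G|_w\le Cr^{2k}|A(y-y')|_w\le\delta:=n^Ce^{-cR/r}.$$

If $I\ne I'$, some $H_i$ or $H_i'$ must therefore lie in $(0,\delta]$. By Lemma 2.1 this has negligible probability. Thus $Z^\circ$ coincides, outside an event of negligible probability, with a function of $y'$, and $y'$ is independent of $y_S$. So the law of $(y_S,Z^\circ)$ is at negligible distance from the product of its marginals. It now suffices to prove the lemma with $y_S$ in place of $Z_s$.

Choose $\theta^0$ with $A\theta^0=n^{-k}g^0$, and put $X_j=R^{-1/2}\sum_{i\in S_j}(y_i-\theta_i^0)$. The vector $X\in\mathbb R^L$ is Gaussian with identity covariance and some mean $\mu$. Let $\Delta^k$ be the $k$th forward difference on $\mathbb R^L$. A $k$th difference with step $d$ is a sum of $d^k$ such differences with step one. Hence

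$$(\Delta^k\mu)_j=R^{1/2}(d/n)^ku_j,\qquad1\le j\le L-k,$$

where $u_j$ is a weighted average of $h$ over $(jd,(j+k)d+R]$. For $0\le j\le L$, let $j'$ be the point of $\{1,\dots,L-k\}$ nearest to $j$, and define

$$t_j=u_{j'},\qquad(Bx)_j=QR^{-1/2}(n/d)^k(\Delta^kx)_{j'} .$$

Then $B\mu=Qt$, and the $t_j$'s have the required properties by (5.13). Since $QR^{-1/2}(n/d)^k\le Q/q\to0$, the operator norm of $B$ is at most one.

Apart from a bounded number of coordinates at the two ends, $B^Tt$ is a bounded multiple of a $k$th difference of $u$. We have $|u_{j+1}-u_j|\le C(d/n)^\alpha$ and $|u_j|\le C\tau$. As $d/n\le\tau$, this gives

$$|B^TB\mu|\le CQ\big(L^{1/2}(d/n)^\alpha+\tau\big)\lesssim\tau^{\alpha-1/2}.\tag{5.14}$$

Draw an independent standard Gaussian vector $\xi\in\mathbb R^{L+1}$ and set

$$X'=(\mathrm{Id}-B^TB)^{1/2}X-B^T\xi,\qquad Q\zeta=BX+(\mathrm{Id}-BB^T)^{1/2}\xi .$$

This transformation of $(X,\xi)$ is orthogonal. So $X'$ and $\zeta$ are independent, $\zeta$ has the required law, and $X'$ is Gaussian with identity covariance. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, we have $|\mathbb EX'-\mu|\le|B^TB\mu|$.

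Finally, add $R^{-1/2}(X_j'-X_j)$ to each $y_i$, $i\in S_j$. The deviations of the $y_i$'s from their averages over the sets $S_j$ are unchanged and independent of $(X,\xi)$. The lemma follows from (5.14). $\square$

The variables $\zeta_j$ are too noisy to be plugged into the conditional law. They are however independent and unbiased, and this is enough if they enter the densities linearly.

**LEMMA 5.3.** – *Assume (5.13), and let $(Z_s,\zeta)$ have the product law described in Lemma 5.2. There is a kernel that maps $(Z_s,\zeta)$ to a variable whose law is at distance $\lesssim\tau^{\alpha-1/2}+m^{1/2}\tau^2$ from that of $Z_{s-1}$.*

*Proof.* – We condition on $Z_s$, and by (5.11) we may assume that $K$ is $r$-dense. Put

$$D=K\cup U_s,\qquad z=n^{-k}g^0+AA^T(H\mathbb 1_{U_s}),\qquad W=U_{s-1}\setminus U_s .$$

By Lemma 2.1 and (3.7), we have to simulate $G_W$, where $G$ has law $\nu_{D,z+v}$ and $v=n^{-k}h\mathbb 1_{U_s^c}$.

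Let $W_j$ be the set of points of $\Gamma_j$ within distance $R$ of $W$, and let $v^j=n^{-k}\mathbb 1_{W_j}$. We have $\#W_j\le CqR$. By Lemma 3.1(ii), setting $v$ to zero outside $\bigcup_jW_j$ has a negligible effect on the law of $G_W$. By Lemma 3.1(i), we can then replace $v$ with $\sum_jt_jv^j$, at a cost of at most

$$Cr^kn^{-k}(LqR)^{1/2}(d/n)^\alpha\lesssim\tau^{\alpha-1/2}.$$

The known measure $\nu_{D,z}$ is the product of its marginals $\nu^j$ on the sets $\Gamma_j$. Under $\nu^j$, let $Y_j=-\langle v^j,G-\mathbb EG\rangle$. It remains to simulate the product of the measures with densities

$$p_j=e^{t_jY_j}/\mathbb Ee^{t_jY_j}$$

with respect to $\nu^j$. By Lemma 3.1(i), $\log\mathbb Ee^{xY_j}\le\Lambda^2x^2$ for all real $x$, where $\Lambda^2=Cq(\log n)^{2k+3}$.

Let $\bar Y_j$ be $Y_j\mathbb 1_{|Y_j|\le\Lambda\log n}$ minus its expectation. Let $\bar\zeta_j$ be $\zeta_j$ clipped at $\pm(4\Lambda\log n)^{-1}$. Then $1+\bar\zeta_j\bar Y_j$ is a probability density with respect to $\nu^j$, and it is at least $1/2$. The kernel draws the $G_{\Gamma_j}$'s independently from these densities and keeps $G_W$.

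The $\zeta_j$'s are independent of each other and of $Z_s$. After they are integrated out, the $G_{\Gamma_j}$'s are thus independent, with densities $p_j'=1+(\mathbb E\bar\zeta_j)\bar Y_j\ge1/2$. The choice of $q$ ensures that $Q\ge8\Lambda\log^2n$, so $\mathbb E\bar\zeta_j-t_j$ is negligible. The $\mathbb L_2$-norm of $Y_j-\bar Y_j$ is negligible too. From $|e^x-1-x|\le x^2e^{|x|}$ and $\tau\Lambda\to0$, we obtain

$$\int\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2d\nu^j\le2\int(p_j-p_j')^2d\nu^j\le C(\tau\Lambda)^4 .$$

Squared Hellinger distances are subadditive over products, and there are at most $m$ factors. The error in total variation is therefore $\lesssim m^{1/2}\tau^2$. $\square$

*Proof of Theorem 5.1(i).* – Assume first that $g^0$ is given and satisfies (5.13). Starting from $\hat\theta$, draw a vector from $\nu_{K,n^{-k}g^0}$ and keep its restriction to $U_{s_*}$. Since $d_{s_*}>\tau n/q$, at most $CRq/\tau$ points lie within distance $R$ of $U_{s_*}$. By (5.11) and the two parts of Lemma 3.1, this simulates $Z_{s_*}$ with error

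$$\lesssim r^kn^{-k}\tau(Rq/\tau)^{1/2}\lesssim\tau^{1/2}.$$

Apply Lemmas 5.2 and 5.3 for $s=s_*,\dots,1$. Kernels contract total variation, so the errors add up. We obtain a kernel $T_{g^0}$, which can be defined for every $g^0$, such that under (5.13)

$$\|\hat P_fT_{g^0}-P_f\|\lesssim\tau^{\alpha-1/2}+m^{1/2}\tau^2.\tag{5.15}$$

By (5.12), the right side is $O(n^{-c})$.

It remains to find $g^0$. Let $V$ be uniform on $\{0,1/n,\dots,(n-1)/n\}$ and independent of the data. Define the rounding $[x]=\tau(\lfloor x/\tau+V\rfloor-V)$. Then

$$|[x]-x|\le\tau,\qquad\mathbb P([x]\ne[x'])\le|x-x'|/\tau+1/n .$$

With $J$ as in (5.12), let $g^0$ interpolate linearly the values $[\bar g_j]$ placed at the midpoints of the $J$ intervals, and let it be constant beyond the extreme midpoints. It depends only on $f$ and $V$. We have $\max_i|g_i^0-g_i|\le C\tau$ and $|g^0_{i+1}-g_i^0|\le C\tau J/n$. Using the second bound for $|i-j|\le n/J$ and the first otherwise, we see that (5.13) holds for every value of $V$.

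Define $\hat g^0$ in the same way from the values $[\hat g_j]$. By Lemma 5.1,

$$\mathbb P(\hat g^0\ne g^0)\lesssim J^{1+\alpha}(J/m)^{3/2}+J/n,$$

which is $O(n^{-c})$ by (5.12). The final kernel draws $V$, computes $\hat g^0$ from $\hat\theta$, and applies $T_{\hat g^0}$. Its output can be coupled with that of $T_{g^0}$ so that the two agree when $\hat g^0=g^0$. We conclude by applying (5.15) conditionally on $V$. $\square$

### 5.3. Proofs of the lower bounds

We exhibit many directions in which the data can be moved without changing $\hat\theta$.

Let $\ell\le\rho$ be an integer that tends to infinity with $n$, and let $p=\lfloor N/\ell\rfloor$. We call *cells* the intervals $((j-1)\ell,j\ell]$, $1\le j\le p$. A cell is *free* if it contains no knot. Fix a smooth nonzero function $\chi\ge0$ supported on $[1/4,3/4]$, and set

$$G^j(x)=c_\ell\,\ell^{k-1/2}\chi(x/\ell-j+1),\qquad\psi^j=A^TG^j,\qquad\xi_j=\langle\varepsilon,\psi^j\rangle .$$

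Here $c_\ell$ is chosen so that $|\psi^j|=1$, and it has a positive finite limit. The $\psi^j$'s have disjoint supports, so the $\xi_j$'s are independent standard Gaussian variables.

Let $\mathcal G$ be the $\sigma$-field generated by $\hat\theta$ and by the component of $y$ orthogonal to $\{\psi^j:j\text{ free}\}$. Put $v_j=\operatorname{var}(\xi_j\mid\mathcal G)$, which is zero if $j$ is not free.

**LEMMA 5.4.** – *Let $f\in\mathcal F_\beta$. Given $\mathcal G$, the $\xi_j$'s with $j$ free are independent, and $\xi_j$ is standard Gaussian conditioned on $(-\infty,c_j]$ for some $\mathcal G$-measurable $c_j$. Moreover, the following hold uniformly in $f$.*

(i) *There is $c_0>0$ such that, if $\ell=\lfloor c_0\rho\rfloor$, then $\sum_{j\in\mathcal J}\mathbb Ev_j\ge cp$ for every deterministic set $\mathcal J$ of at least $p/10$ cells.*

(ii) *If $\ell/\rho\to0$, then $p^{-1}\sum_j\mathbb Ev_j\to1$.*

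*Proof.* – By the proof of Lemma 2.1, the conditional law of $y$ given $\hat\theta$ has density proportional to $\exp(-|y-\theta|^2/2)$ on $\{\hat\theta-A^TG:G\ge0,\ G_K=0\}$. Adding $\sum_{j\text{ free}}s_j\psi^j$ to $y$ subtracts $\sum_{j\text{ free}} s_jG^j$ from $G$. The $G^j$'s are nonnegative and have disjoint supports, so the constraint amounts to a separate upper bound on each $s_j$. This proves the first claim.

Let $v(x)$ and $-\lambda(x)$ be the variance and the mean of a standard Gaussian variable conditioned on $(-\infty,x]$. The function $v\le1$ is positive and continuous, and tends to one at $+\infty$. The function $\lambda$ is positive and decreasing.

By Theorem 4.1, the expected number of cells that are not free is at most $Cm$. In case (i) this is at most $p/100$ if $c_0$ is small. Also $c_j\ge\xi_j$ and $\mathbb P(\xi_j<-3)\le1/100$. Hence $\sum_{j\in\mathcal J}\mathbb Ev_j\ge0.08\,p\inf_{x\ge-3}v(x)$.

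In case (ii), the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{j\text{ free}}\lambda(c_j)=-\mathbb E\sum_{j\text{ free}}\xi_j=\mathbb E\sum_{j\text{ not free}}\xi_j\le(Cmp)^{1/2}=o(p).$$

So for every fixed $x$, the expected number of cells that are not free or have $c_j\le x$ is $o(p)$. This proves (ii). $\square$

Fix $f_0$ with $f_0^{(k)}\equiv(\kappa+M)/2$. We shall use that the centered moments of each order of the above truncated Gaussian laws are uniformly bounded. This holds because these laws are log-concave with variance at most one.

*Proof of Theorem 5.1(ii) and (iii).* – The unit vector $p^{-1/2}\sum_j\psi^j$ consists of the values at the points $i/n$ of the smooth function

$$\phi(x)=(-1)^kp^{-1/2}\sum_j(\nabla^kG^j)(nx).$$

Its derivative of order $l$ is $O(n^{-1/2}(n/\ell)^l)$. Hence the supremum norm and the $\alpha$-Hölder constant of $\phi^{(k)}$ are $O(n^{-1/2}(n/\ell)^\beta)$. We work under $P_{f_0}$. The likelihood ratio of $f_0+s\phi$ with respect to $f_0$ is

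$$\mathcal L=\exp(sS-s^2/2),\qquad S=p^{-1/2}\sum_j\xi_j\sim\mathcal N(0,1).$$

Let $\beta=k+1/2$ and $\ell=\lfloor c_0\rho\rfloor$. Since $m^\beta=n^{1/2}$, we have $f_0+s\phi\in\mathcal F_\beta$ for some fixed $s>0$. Suppose that $\delta_n(\beta)\to0$ along a subsequence, and put $\hat{\mathcal L}=\mathbb E(\mathcal L\mid\hat\theta)$. Kernels do not decrease Hellinger affinities, so $\mathbb E\hat{\mathcal L}^{1/2}\le\mathbb E\mathcal L^{1/2}+o(1)$. Therefore

$$\mathbb E\Big[\hat{\mathcal L}^{-1/2}\big(\mathcal L^{1/2}-\hat{\mathcal L}^{1/2}\big)^2\Big]=2\big(\mathbb E\hat{\mathcal L}^{1/2}-\mathbb E\mathcal L^{1/2}\big)\to0 .$$

As $\mathbb E\hat{\mathcal L}=1$ and $\mathcal L$ has a fixed lognormal law, $\log\mathcal L-\log\hat{\mathcal L}\to0$ in probability. Let $S^*$ be a conditionally independent copy of $S$ given $\mathcal G$. Since $\hat{\mathcal L}$ is $\mathcal G$-measurable, $S-S^*\to0$ in probability. The convergence also holds in $\mathbb L_2$, because both variables are standard Gaussian. But Lemma 5.4(i) gives $\mathbb E(S-S^*)^2=2p^{-1}\sum_j\mathbb Ev_j\ge c$. This contradiction proves (ii).

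Now let $\beta<k+1/2$ and $\ell=\lfloor\rho/\log n\rfloor$. For every fixed $s$, the function $f_0+s\phi$ belongs to $\mathcal F_\beta$ for large $n$. By Lemma 5.4(ii), $\operatorname{var}(S\mid\mathcal G)\to1$ in $\mathbb L_1$, and hence $\mathbb E(S\mid\mathcal G)\to0$ in $\mathbb L_2$. An exponential tilt of a truncated Gaussian law is a translate of such a law, so its third cumulant is uniformly bounded. Taylor's formula then gives

$$\log\mathbb E(\mathcal L\mid\mathcal G)=s\,\mathbb E(S\mid\mathcal G)+\frac{s^2}2\big(\operatorname{var}(S\mid\mathcal G)-1\big)+O(p^{-1/2}),$$

which tends to zero in probability. By Scheffé's lemma, $\|\hat P_{f_0+s\phi}-\hat P_{f_0}\|\to0$.

Fix $s>0$ and an integer $N_0$, and consider the hypotheses $f_0+is\phi$, $1\le i\le N_0$. From $y$, one can identify $i$ with error probability at most $\mathbb P(|S|>s/2)$. From $\hat\theta$, no randomized rule has average success probability larger than $1/N_0+o(1)$. Hence

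$$\liminf_n\delta_n(\beta)\ge1-\mathbb P(|S|>s/2)-1/N_0 .$$

Letting $s$ and $N_0$ tend to infinity proves (iii). $\square$

*Proof of Theorem 5.2(ii).* – The classes are nested, so we may assume that $\beta=k+\frac12+\frac1{4k}$. Let

$$J=\lfloor n^{1/(2\beta+1)}\rfloor=\lfloor m^{2k/(2k+1)}\rfloor,\qquad\ell=\lfloor c_0\rho\rfloor .$$

Take a smooth function $\chi_1$ with compact support in $(0,1)$ such that $\chi_1^{(k)}=1$ on $[1/4,3/4]$. Set

$$\phi_l(x)=s(J/n)^{1/2}\chi_1(Jx-l+1),\qquad f_\omega=f_0+\sum_{l=1}^J\omega_l\phi_l,\qquad\omega\in\{-1,1\}^J .$$

For a small fixed $s>0$, all the $f_\omega$'s belong to $\mathcal F_\beta$. Let $\pi_n$ be the uniform prior on them. We identify functions with their vectors of values on the design. Given $\omega$, the variables $X_l=\langle y-f_0,\phi_l\rangle$ are Gaussian with bounded means and variances. Given $y$, the $\omega_l$'s are independent, with log-odds $2X_l$.

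We have $\langle\phi_l,\psi^j\rangle=\langle A\phi_l,G^j\rangle$. The sum of the coordinates of $G^j$ is of order $n^k$, and $\phi_l^{(k)}$ is of order $(J/m)^{k+1/2}$, that is, of order $m^{-1/2}$. Thus $|\langle\phi_l,\psi^j\rangle|\le Cm^{-1/2}$, and for each $l$ at most $Cm/J$ of these products are nonzero. Moreover, for at least $p/10$ cells $j$ there is an $l$ with $\langle\phi_l,\psi^j\rangle\ge cm^{-1/2}$.

Let $y^*$ be a conditionally independent copy of $y$ given $\omega$ and $\mathcal G$, and denote with stars the quantities computed from $y^*$. Then $(\omega,y^*)$ has the law of $(\omega,y)$, the two samples have the same estimator, and

$$X_l-X_l^*=\sum_{j\text{ free}}\langle\phi_l,\psi^j\rangle(\xi_j-\xi_j^*).$$

The terms of this sum are conditionally independent and centered. Lemma 5.4 therefore gives

$$\sum_l\mathbb E(X_l-X_l^*)^2\ge c,\qquad\mathbb E(X_l-X_l^*)^4\le CJ^{-2}.\tag{5.16}$$

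For a constant $b>0$, put

$$\Sigma=\sum_l(X_l-X_l^*)^2\,\mathbb 1_{|X_l|\le b,\ |X_l^*|\le b}.$$

By (5.16) and the Cauchy–Schwarz inequality, $\mathbb E\Sigma^2\le C$, and $\mathbb E\Sigma\ge c/2$ if $b$ is large enough. So $\Sigma$ does not tend to zero in probability along any subsequence.

Suppose that $d_n(\pi_n)\to0$ along a subsequence. As $y$ and $y^*$ have the same estimator,

$$\mathbb E\|\pi_n(\cdot\mid y)-\pi_n(\cdot\mid y^*)\|\le2d_n(\pi_n)\to0 .$$

Both posteriors are products of Bernoulli laws. Hence the sum over $l$ of the squared Hellinger distances between their factors tends to zero in probability. This sum is at least a positive constant, depending on $b$, times $\Sigma$. The contradiction completes the proof. $\square$
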